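# A Short Proof of the Greedy Guarantee for Minimal Actuator Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of actuating the fewest states of an $n$-state linear system subject to a feasible bound $\log\det W^{-1}\le E$ on its controllability Gramian. Tzoumas, Rahimian, Pappas and Jadbabaie gave a greedy algorithm that meets this bound up to a prescribed error, with approximation factor $O(\log n)$ for a range of problem parameters. We give a short, self-contained proof of their theorem, with the same error, the same asymptotic dependence on every parameter, and no larger running time. One correction is unavoidable: their explicit factor $F$ fails on an example that we construct, and we prove the factor $F+\log n\le 2F$ in its place. We also show that a variant of the algorithm meets the bound exactly, with factor $(2+o(1))\log n$, for every feasible $E$.

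## I. Introduction

A large network can usually be driven through only a few of its states, and choosing these states is hard. Olshevsky [2] showed that, even when controllability is the only requirement, approximating their minimum number within a certain constant multiple of $\log n$ is NP-hard. A controllable system may, moreover, need a prohibitive amount of input energy. Tzoumas, Rahimian, Pappas and Jadbabaie [1] therefore asked for the fewest actuators with which the states reachable with unit energy fill a prescribed volume. Their main result [1, Theorem 2] is an approximation guarantee for a greedy algorithm applied to a perturbed Gramian.

The argument in [1] has four parts. It proves supermodularity by differentiating along a segment of matrices, following [3]. It then invokes Wolsey's theorem on submodular covering [4], treats controllability separately, and locates a suitable perturbation by bisection. We know of no other proof.

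In this paper, we derive the guarantee from one determinant inequality and one eigenvalue estimate. The inequality, applied to an optimal set and to the set of all states, bounds the number of greedy steps. The estimate gives controllability, the energy error and an explicit perturbation at once. No matrix calculus or covering theorem is used. The bisection becomes unnecessary, although our proof covers its output too.

Our statement is weaker than that of [1] in one respect. There, the approximation ratio is bounded by an explicit quantity $F$, whose order of growth is then estimated. We obtain the same order of growth, but our explicit bound is $F+\log n\le 2F$. The bound $F$ itself is false, as the Appendix shows. It arises from applying Wolsey's theorem to an arbitrary threshold, whereas that theorem takes the threshold to be the value on the whole ground set.

Several of our ingredients have precedents. Proposition 1 is the averaging inequality of Nemhauser, Wolsey and Fisher [5] for a function whose supermodularity is well known [3], [6]. Our derivation of it is the determinant form of the subadditivity of Gaussian entropy. Goyal et al. [7] use the resulting geometric decay to analyze a greedy algorithm that stops short of its target. In our setting, that would cost $\log(1/c)$ for an error parameter $c$, whereas [1] claims $\log\log(1/c)$. To reach the target, we compare each greedy step with the whole ground set. Chrobak, Kenyon, Noga and Young used this idea for $k$-medians [8, Theorem 5]; see also [9, Section 6].

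Section II sets up the problem, and Section III proves the main theorem. Section IV, which that proof does not need, removes the energy error and the restriction on the parameters. Section V concludes.

## II. Problem Formulation

*Notation.* Logarithms are natural unless a base is shown, $\preceq$ is the positive semidefinite order, and $e_i$ is the $i$-th unit vector. We set $-\log\det X=+\infty$ for singular $X\succeq0$. We write $\mathcal V=\{1,\dots,n\}$ and assume $n\ge2$, since for $n=1$ there is nothing to choose.

### A. Actuator Placement Model

An *actuator set* $\Delta\subseteq\mathcal V$ defines the system $\dot x=Ax+B(\Delta)u$, where $B(\Delta)=\sum_{i\in\Delta}e_ie_i^\top$. Its Gramian over a horizon $\tau>0$ is

$$
W_\Delta=\sum_{i\in\Delta}W_i,\qquad W_i=\int_0^\tau e^{At}e_ie_i^\top e^{A^\top t}\,dt\succeq0 .
$$

The pair $(A,B(\Delta))$ is controllable exactly when $W_\Delta\succ0$. In particular, $W_{\mathcal V}\succ0$.

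### B. Actuator Placement Problem

The problem of [1] is

$$
\text{minimize }|\Delta|\quad\text{subject to}\quad\log\det W_\Delta^{-1}\le E. \tag{I}
$$

Throughout, we assume that (I) is feasible, that is,

$$
\gamma\equiv E-\log\det W_{\mathcal V}^{-1}\ge0,
$$

and we let $\Delta^\star$ be an optimal solution.

We use the scaling of [1]. Let $\sigma=2\lambda_{\max}(W_{\mathcal V})$, $\tilde W_\Delta=W_\Delta/\sigma$ and $\tilde E=E+n\log\sigma$. For $\epsilon\ge0$, put

$$
f_\epsilon(\Delta)=-\log\det(\tilde W_\Delta+\epsilon I).
$$

Then $f_0(\Delta)-\tilde E=\log\det W_\Delta^{-1}-E$. Hence the constraint in (I) reads $f_0(\Delta)\le\tilde E$, and $\gamma=\tilde E-f_0(\mathcal V)$. Since $\tilde W_\Delta\preceq I/2$ for all $\Delta$, we have $\tilde E\ge n\log2$, and so

$$
\theta\equiv e^{-\tilde E}\le1/4 .
$$

Running times count exact operations on real numbers, as in [1]. We treat $W_1,\dots,W_n$ and $\sigma$ as given.

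### C. Two Facts on Determinants

We use Sylvester's identity $\det(I+XY)=\det(I+YX)$.

We also use Fischer's inequality: if $P\succ0$ is partitioned into blocks and $D$ is its block-diagonal part, then $\det P\le\det D$. Indeed, $D^{-1/2}PD^{-1/2}$ has unit diagonal. Its eigenvalues therefore have mean one, and hence product at most one.

## III. Minimal Actuator Sets under an Energy Bound

We first prove the two estimates, then count the greedy steps, and finally return to Problem (I).

### A. Two Estimates for the Perturbed Metric

**Proposition 1 (One Greedy Step).** *Let $h(S)=-\log\det(M_0+\sum_{i\in S}X_i)$, where $M_0\succ0$ and $X_1,\dots,X_n\succeq0$. For $S\subsetneq\mathcal V$, let $d=\max_{i\notin S}\{h(S)-h(S\cup\{i\})\}$. Then*

$$
h(S)-h(T)\le|T|\,d\qquad\text{for every }T\subseteq\mathcal V .
$$

*Proof.* The function $h$ is non-increasing, so $d\ge0$ and we may assume $T\not\subseteq S$. Put $M=M_0+\sum_{i\in S}X_i$ and $R_i=M^{-1/2}X_i^{1/2}$. Let $R$ be the block row formed by the $R_i$ with $i\in T\setminus S$. By Sylvester's identity and Fischer's inequality,

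$$
h(S)-h(S\cup T)=\log\det(I+RR^\top)=\log\det(I+R^\top R)\le\sum_{i\in T\setminus S}\log\det(I+R_i^\top R_i).
$$

The $i$-th term equals $h(S)-h(S\cup\{i\})\le d$, and $h(S\cup T)\le h(T)$. ∎

**Proposition 2 (Smallest Eigenvalue).** *If $0<\epsilon\le\theta$ and $f_\epsilon(\Delta)\le\tilde E$, then $\tilde W_\Delta\succeq(\theta/3)I$. Consequently, $(A,B(\Delta))$ is controllable, and*

$$
f_0(\Delta)-f_{\epsilon'}(\Delta)\le3n\epsilon'/\theta\qquad\text{for every }\epsilon'>0 .
$$

*Proof.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\tilde W_\Delta$. Each $\lambda_j+\epsilon$ is at most $3/4$, and $n\ge2$, so

$$
\theta\le\prod_j(\lambda_j+\epsilon)\le\tfrac34(\lambda_1+\theta).
$$

Thus $\lambda_1\ge\theta/3$, and $f_0(\Delta)-f_{\epsilon'}(\Delta)=\sum_j\log(1+\epsilon'/\lambda_j)\le3n\epsilon'/\theta$. ∎

### B. The Greedy Algorithm for the Perturbed Problem

> **Algorithm 1** ([1, Algorithm 2]). *Input:* $\epsilon\in(0,\theta]$.
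>
> Start from $\Delta=\emptyset$. While $f_\epsilon(\Delta)>\tilde E$, add to $\Delta$ an $i\notin\Delta$ that minimizes $f_\epsilon(\Delta\cup\{i\})$. Return $\Delta$.

Let $s=\tilde E-f_\epsilon(\mathcal V)$, and note that $s>\gamma\ge0$. The factor defined in [1] is

$$
F=1+\log\frac{n\log(1/\epsilon)-f_\epsilon(\mathcal V)}{s}.
$$

Since $\log(1/\epsilon)\ge\tilde E$ and $f_\epsilon(\mathcal V)\ge0$, the numerator is at least $ns$. Hence $F\ge1+\log n$, and $F+\log n\le2F$.

**Theorem 1 (Number of Greedy Steps).** *For $0<\epsilon\le\theta$, Algorithm 1 returns, in $O(n^5)$ operations, a set $\Delta$ with $f_\epsilon(\Delta)\le\tilde E$. Every set $T$ with $f_\epsilon(T)\le\tilde E$ satisfies $|\Delta|\le(F+\log n)\,|T|$.*

*Proof.* Since $s>0$, the algorithm stops after $\ell\le n$ steps. Each step evaluates at most $n$ determinants, at cost $O(n^3)$ each.

Let $\Delta_t$ be the set after $t$ steps, and put $r_t=f_\epsilon(\Delta_t)-\tilde E$ and $k=|T|$. We have $r_0\ge(n-1)\tilde E>0$, so $k,\ell\ge1$. For $t<\ell$ we have $r_t>0$, and Proposition 1, applied to $T$ and to $\mathcal V$, gives

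$$
r_t-r_{t+1}\ge r_t/k\qquad\text{and}\qquad r_t-r_{t+1}\ge s/n .
$$

If $\ell=1$, the claim is clear. Otherwise $r_1>0$, which forces $k\ge2$. The next-to-last step did not reach the target, so

$$
s/n\;\le\;r_{\ell-2}-r_{\ell-1}\;<\;r_{\ell-2}\;\le\;e^{-(\ell-2)/k}\,r_0 .
$$

Since $r_0\le n\log(1/\epsilon)-f_\epsilon(\mathcal V)$, it follows that $\ell/k\le2/k+\log(nr_0/s)\le F+\log n$. ∎

### C. The Approximation Guarantee for Problem (I)

Fix an error parameter $c>0$. We say that $(\Delta,\epsilon)$ *passes* if $f_0(\Delta)-f_\epsilon(\Delta)\le c\tilde E$. Proposition 2 suggests running Algorithm 1 once, with

$$
\epsilon_0=\theta\min\{1,\;c\tilde E/(3n)\}.
$$

In [1], $\epsilon$ is instead found by the following search.

> **Algorithm 2** ([1, Algorithm 3]). *Input:* $c>0$ and an accuracy $a_0>0$.
>
> Set $[\alpha,\beta]=[0,\theta]$ and $a=a_0$. Below, $\epsilon$ is always the midpoint of the current interval $[\alpha,\beta]$.
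>
> 1. While $\beta-\alpha>a$: compute $\Delta$ by Algorithm 1; set $\alpha\leftarrow\epsilon$ if $(\Delta,\epsilon)$ passes, and $\beta\leftarrow\epsilon$ otherwise.
> 2. If the latest $\Delta$, when there is one, does not pass with the current $\epsilon$, set $\beta\leftarrow\epsilon$.
> 3. Compute $\Delta$ by Algorithm 1. Return it if $(\Delta,\epsilon)$ passes. Otherwise, halve $a$ and go to Step 1.

As in [1], statements about Algorithm 2 concern a run that terminates, and $a$ is its final accuracy.

**Theorem 2 (Main Theorem).** *Let (I) be feasible and $c>0$. Let $\Delta$ be returned by Algorithm 1 with $\epsilon=\epsilon_0$, or by Algorithm 2, and evaluate $F$ at the last $\epsilon$ used. Put $\Lambda=\max\{\tilde E,\log(n/(c\tilde E))\}$. Then*

$$
(A,B(\Delta))\text{ is controllable}, \tag{1}
$$

$$
\log\det W_\Delta^{-1}\le E+c\tilde E, \tag{2}
$$

$$
\frac{|\Delta|}{|\Delta^\star|}\le F+\log n\le3+2\log n+\log\Lambda+\log\frac1\gamma , \tag{3}
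$$

*where the last term is $+\infty$ if $\gamma=0$. The single run takes $O(n^5)$ operations. For $a_0\le1/2$, Algorithm 2 takes $O(n^5\log_2(1/a))$.*

*Proof.* By Proposition 2, every output of Algorithm 1 satisfies (1) and passes with every $\epsilon\le\epsilon_0$. Hence $\beta$ never drops below $\epsilon_0$ in Algorithm 2. In both cases, therefore, the final pair $(\Delta,\epsilon)$ passes and $\epsilon\ge\epsilon_0/2$.

Passing gives $f_0(\Delta)\le\tilde E+c\tilde E$, which is (2). Since $f_\epsilon(\Delta^\star)\le f_0(\Delta^\star)\le\tilde E$, Theorem 1 gives the first inequality of (3). For the second, $\Lambda\ge\tilde E>1$ implies

$$
\log(1/\epsilon)\le\tilde E+\log\max\{2,\,6n/(c\tilde E)\}\le2\Lambda+\log6\le4\Lambda ,
$$

so that $F\le1+\log(4n\Lambda/\gamma)$.

Finally, each iteration in Step 1 halves an interval that never grows, so there are at most $\log_2(1/a)$ such iterations in total. Step 3 runs $1+\log_2(a_0/a)\le\log_2(1/a)$ times. ∎

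Since $\Lambda\ge\tilde E>\gamma$, the last two terms of (3) have a positive sum. The ratio is therefore

$$
O\!\left(\log n+\max\Big\{\log\log\frac n{c\tilde E},\,\log\tilde E\Big\}+\log\frac1{\tilde E-\log\det\tilde W_{\mathcal V}^{-1}}\right),
$$

with the double logarithm omitted when $n\le c\tilde E$. This is the estimate of [1, Theorem 2]. It is $O(\log n)$ whenever $\tilde E$, $1/\gamma$ and $\log(1/c)$ are at most polynomial in $n$.

The running times stated in [1] are $O(n^5\log_2(1/a_0))$ if $a=a_0$, and $O(n^5\log_2(1/a)\log_2(a_0/a))$ otherwise. Ours is no larger in either case.

## IV. Exact Feasibility for Every Feasible Bound

The error $c\tilde E$ and the dependence on $\tilde E$ and $\gamma$ can be removed by two changes to the algorithm. We perturb by $W_{\mathcal V}$ instead of $I$, and we begin with actuators that no feasible set can omit.

### A. A Relative Perturbation

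Let $G_i=W_{\mathcal V}^{-1/2}W_iW_{\mathcal V}^{-1/2}$ and $G_S=\sum_{i\in S}G_i$, so that $0\preceq G_S\preceq G_{\mathcal V}=I$. With $\eta=e^{-\gamma}/(n+1)$, define

$$
g_0(S)=-\log\det G_S,\qquad g(S)=-\log\det\big(\eta I+(1-\eta)G_S\big).
$$

The constraint in (I) reads $g_0(S)\le\gamma$. Moreover, $g\le g_0$, $g(\mathcal V)=0$, and Proposition 1 applies to $g$.

### B. The Modified Algorithm

> **Algorithm 3.** Start from $\Delta=\Delta_0\equiv\{i:\operatorname{tr}G_i>\gamma\}$. While $g(\Delta)>(1-1/n)\gamma$, add to $\Delta$ an $i\notin\Delta$ that minimizes $g(\Delta\cup\{i\})$. Return $\Delta$.

**Theorem 3 (A Factor Depending Only on $n$).** *If (I) is feasible, Algorithm 3 returns, in $O(n^5)$ operations, a set $\Delta$ with $\log\det W_\Delta^{-1}\le E$ and*

$$
|\Delta|/|\Delta^\star|\le4+2\log n+\log\big(1+\log(n+1)\big).
$$

*Proof.* Since $g(\mathcal V)=0$, the algorithm stops after $\ell\le n$ additions, and its cost is counted as in Theorem 1. No square root has to be computed, because $\operatorname{tr}G_i=\operatorname{tr}(W_{\mathcal V}^{-1}W_i)$ and $G_S$ is similar to $W_{\mathcal V}^{-1}W_S$.

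*Feasibility.* For each eigenvalue $\lambda$ of $G_\Delta$, let $\mu=\lambda+\eta(1-\lambda)\le1$. These numbers have product at least $e^{-\gamma}$. Hence each $\mu\ge(n+1)\eta$, and so $\lambda\ge n\eta$. Consequently,

$$
\log(\mu/\lambda)\le\eta(1-\lambda)/\lambda\le(1-\lambda)/n\le-(\log\lambda)/n .
$$

Summing gives $(1-1/n)g_0(\Delta)\le g(\Delta)$. By the stopping rule, $g_0(\Delta)\le\gamma$.

*The initial set.* We have

$$
\gamma\ge g_0(\Delta^\star)\ge\operatorname{tr}(I-G_{\Delta^\star})=\sum_{i\notin\Delta^\star}\operatorname{tr}G_i ,
$$

so $\Delta_0\subseteq\Delta^\star$. Concavity of the logarithm gives $-\log(\lambda+\eta(1-\lambda))\le(1-\lambda)\log(1/\eta)$ for $\lambda\in[0,1]$. Also, $\operatorname{tr}(I-G_{\Delta_0})\le n\min\{1,\gamma\}$. Therefore

$$
g(\Delta_0)\le n\min\{1,\gamma\}\big(\gamma+\log(n+1)\big)\le n\gamma\big(1+\log(n+1)\big). \tag{4}
$$

*The number of additions.* Let $\Delta_t$ be the set after $t$ additions, and let $k=|\Delta^\star|$. Proposition 1, applied to $\mathcal V$ and to $\Delta^\star$, gives

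$$
g(\Delta_{t+1})\le(1-1/n)\,g(\Delta_t),\qquad g(\Delta_{t+1})-\gamma\le(1-1/k)\big(g(\Delta_t)-\gamma\big).
$$

Suppose $\ell\ge3$. Then $\gamma>0$ by (4). Since $g(\Delta_{\ell-1})>(1-1/n)\gamma$, the first inequality yields $g(\Delta_{\ell-3})>\gamma/(1-1/n)$. The second then yields

$$
\gamma/n<g(\Delta_{\ell-3})-\gamma\le e^{-(\ell-3)/k}g(\Delta_0).
$$

By (4), $\ell\le3+k\log\big(n^2(1+\log(n+1))\big)$, which also holds if $\ell<3$. The claim follows from $|\Delta|\le k+\ell$ and $k\ge1$. ∎

## V. Concluding Remarks

The guarantee of [1], with $F$ corrected to $F+\log n$, follows from Fischer's inequality, a bound on one eigenvalue, and an inspection of the next-to-last greedy step. A modified algorithm satisfies every feasible energy bound exactly, with factor $(2+o(1))\log n$. We do not know whether the leading constant $2$ can be lowered in polynomial time. A similar question is raised for $k$-medians in [9].

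## Appendix: The Explicit Factor $F$ Does Not Hold

This appendix serves only to show that a correction to [1, Theorems 1 and 2] is necessary. We pad the classical halving example for greedy covering (see [7, Appendix B]) and encode it in the left eigenvectors of $A$, in the manner of [2].

**Proposition 3.** *For all $c,a_0>0$, there is a feasible instance of (I) with $n=1058$ on which Algorithm 2 terminates with $|\Delta|=17$, while $|\Delta^\star|\le2$ and $F<8$.*

*Proof.* We first define a weighted covering problem. Its $528+511+19=1058$ nodes have weights $w_j\in[0,1]$ and are of three kinds:

- For each $t=-8,\dots,8$, there is a block $Y_t$ of total weight $2^t$. It has $2^t$ nodes of weight $1$ if $t\ge1$, and two nodes of weight $2^{t-1}$ if $t\le0$.
- There are $511$ further nodes of weight $2^{-9}$.
- There are nodes $p_1,p_2,q_{-8},\dots,q_8$ of weight $0$.

Every node covers itself. In addition, $q_t$ covers $Y_t$, $p_1$ covers half of the nodes of each block, and $p_2$ covers the other halves. Let $\phi(S)$ be the total weight not covered by $S$. Then $\phi(\{p_1,p_2\})=511/512$ and $\phi(\mathcal V)=0$.

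Once $q_8,\dots,q_{t+1}$ have been chosen, $q_t$ lowers $\phi$ by $2^t$. Each $p_i$ lowers it by $2^t-2^{-9}$, and any other node by at most $2^{t-1}$. Greedy minimization of $\phi$ thus picks $q_8,\dots,q_{-8}$, without ties. It reaches $\phi=513/512$ after $16$ steps and $\phi=511/512$ after $17$.

We now realize $\phi$ by Gramians. For a large parameter $K$, define a matrix $U$ by $U_{ii}=1$ and, for $j\ne i$,

$$
U_{ji}=\begin{cases}1/(2n)&\text{if }i\text{ covers }j,\\ e^{-Kw_j/2}/(2n)&\text{otherwise.}\end{cases}
$$

Then $\|U-I\|_2\le1/2$. Take $A=U^{-1}\operatorname{diag}(1,\dots,n)\,U$ and $\tau=1$, and choose $E$ so that $\tilde E=K$. We have

$$
UW_iU^\top=Z_iHZ_i,\qquad Z_i=\operatorname{diag}(U_{1i},\dots,U_{ni}),\qquad H_{jj'}=\int_0^1e^{(j+j')t}\,dt .
$$

The matrix $H$ does not depend on $K$. It is positive definite, being the Gram matrix of linearly independent functions.

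Write $P\asymp Q$ if $C^{-1}Q\preceq P\preceq CQ$ for a constant $C$ independent of $K$. For $S\ne\emptyset$,

$$
UW_SU^\top\asymp\sum_{i\in S}Z_i^2\asymp Q_S,
$$

where $Q_S$ is diagonal, with $j$-th entry $1$ if $S$ covers $j$ and $e^{-Kw_j}$ otherwise. In particular, $W_{\mathcal V}\asymp I$, so $\sigma$ stays between two positive constants. Since $Q_S\succeq e^{-K}I$, we also have $U(\tilde W_S+\epsilon I)U^\top\asymp Q_S$, uniformly for $0\le\epsilon\le\theta=e^{-K}$. Taking determinants,

$$
f_\epsilon(S)=K\phi(S)+O(1)\qquad(S\ne\emptyset,\ 0\le\epsilon\le\theta).
$$

For large $K$, the set $\{p_1,p_2\}$ is therefore feasible for (I), while Algorithm 1 returns the $17$ nodes $q_t$ for every $\epsilon\in(0,\theta]$. If also $K\ge3n/c$, then $\epsilon_0=\theta$ and every test passes, so Algorithm 2 terminates with $\theta/2\le\epsilon\le\theta$. Hence, as $K\to\infty$,

$$
F=1+\log\frac{nK+O(1)}{K+O(1)}\longrightarrow1+\log1058<8,
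$$

whereas $|\Delta|/|\Delta^\star|\ge17/2$. ∎
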